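\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{On the number of harmonics needed to control\\ a linear time-periodic system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic control methods truncate infinite-dimensional Toeplitz Block LMIs (TBLMIs), and their guarantees apply once an unknown number of harmonics is reached. We give a priori bounds for linear time-periodic systems with $n$ states. If the input matrix has $d$ harmonics and the state matrix is merely integrable, every stabilizable system is stabilized by a gain with $d+n-1$ harmonics. If such a system is controllable, its Floquet multipliers can be placed exactly at any self-conjugate values with positive product, using $d+n-1$ harmonics for one input and $d+2n-1$ for several. The order $n+d$ is optimal. With arbitrary bounded input and output matrices, every stabilizable and detectable system is stabilized by an output feedback controller of order at most $3n$ with a single harmonic. Finally, for a controllable system whose state and input matrices both have $d$ harmonics, the stabilization TBLMI has a solution with $(2n+1)d$ harmonics, so a finite LMI of known size solves it without error. These results bound the number of harmonics and do not bound the size of the gains.
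\end{abstract}

\section{Introduction}
Harmonic modeling turns a linear time-periodic (LTP) system into a time-invariant system of infinite dimension \cite{Blin}. Lyapunov and Riccati equations \cite{RD22}, pole placement \cite{HPP} and robust control \cite{VRD2} then take their usual form, with Toeplitz Block (TB) operators in place of matrices. Vernerey, Riedinger and Daafouz \cite{VRD} proposed a truncation scheme for the resulting TBLMIs and studied its convergence as the truncation orders grow. In practice these orders are chosen by the user \cite{Phasor}.

A basic question is left open: how many harmonics does a controller need? By density, some finite number is always enough for stabilization. This argument gives a number that depends on the spectrum of the data, on their size and on the stability margin. Approximation results for time-varying semidefinite programs \cite{AEK} are also of this asymptotic kind. In the time domain, Brunovsk\'y \cite{Bru} proved that the multipliers of a controllable LTP system can be assigned by periodic feedback (see also \cite{Kab,BC}), but with no restriction on the harmonic content of the gain. Sinusoidal and vibrational feedback has been studied for time-invariant plants \cite{LMR,MA}.

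In this paper we show that the required number of harmonics does not depend on the state matrix at all. For an input matrix with $d$ harmonics, it is of order $n+d$ in the worst case, both for stabilization and for exact pole placement. A dynamic controller of order at most $3n$ needs only one harmonic, even when the input and output matrices are merely bounded. We also bound the number of harmonics of the TBLMI unknown for controllable systems with banded data. We know of no earlier bounds of this kind.

A trigonometric polynomial of low degree cannot be concentrated near an instant, but a quotient of two such polynomials can. High gain makes the closed loop perform the division. Each harmonic then provides one impulse acting on the monodromy matrix. We combine this observation with several known ideas: control through short pulses \cite{Bru}, Heymann's lemma \cite{Hey}, high-gain reduction \cite{YKU}, the matching of slow manifolds used for canards \cite{Canard}, and hypocoercive Lyapunov functions \cite{Vil}.

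Section II collects preliminary lemmas and Section III states the problems. The main results are proved in Section IV. Section V gives examples, including that of \cite{VRD}.

{\bf Notations:} $A'$ is the transpose of $A$, $A^*$ its conjugate transpose, and $Id$ the identity matrix. The period is normalized to $1$ and $\omega=2\pi$. A periodic matrix function \emph{has $q$ harmonics} if its Fourier coefficients of order $|k|>q$ vanish; it is then called \emph{banded}. Its TB matrix is denoted by the corresponding calligraphic letter, and $\mathcal N=Id\otimes diag(\textsf{j}\omega k,\,k\in\mathbb Z)$. We write AC for locally absolutely continuous and a.e. for almost everywhere.

\section{Preliminaries}
\subsection{LTP systems and controllability}
Consider the real periodic system
\begin{equation}\label{sys}
\dot x=A(t)x+B(t)u,\qquad y=C(t)x,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $A\in L^1([0\ 1])$ and $B,C\in L^\infty([0\ 1])$. Let $\Phi(t,t')$ be the transition matrix of $A$.

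We will use invertible AC changes of variables $V(t)$ such that $V(t+1)=V(t)J$ for a constant matrix $J$. The new coefficients are periodic only up to conjugation by $J$. The monodromy matrix at $t_0$ is then
$$\Psi=J\Phi(t_0+1,t_0),$$
and its eigenvalues are the Floquet multipliers. A system is \emph{stable} if all its multipliers have modulus less than $1$. This section allows such a matrix $J$ (with $J=Id$ in the periodic case) and only requires $B$ to be integrable.

\begin{definition}\label{def}
A multiplier $\lambda$ is \emph{uncontrollable} if the adjoint equation $\dot w=-A'w$ has a nonzero complex solution with $B'w=0$ a.e. and $J'w(t)=\lambda w(t+1)$. Equivalently, $\Psi$ has a left eigenvector $\ell$ for $\lambda$ with $\ell\Phi(t_0,t)B(t)=0$ a.e. on $(t_0,t_0+1)$. The pair $(A,B)$ is \emph{controllable} if no multiplier is uncontrollable, and \emph{stabilizable} if all uncontrollable multipliers have modulus less than $1$. The pair $(A,C)$ is \emph{detectable} if $(A(-t)',C(-t)')$ is stabilizable.
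\end{definition}

These are the usual notions \cite{BC}. An uncontrollable multiplier persists under every periodic feedback, so stabilizability is necessary for stabilization. The same holds for detectability under output feedback.

\subsection{Pulses with one harmonic}
For $\epsilon>0$, the Poisson kernel
$$\pi_\epsilon(t)=\frac{\sinh\epsilon}{\cosh\epsilon-\cos\omega t}$$
has mean $1$, and its reciprocal has one harmonic. Recall that if $t_1$ is a Lebesgue point of an integrable function $E$, then over one period
\begin{equation}\label{leb}
\int\pi_\epsilon(t-t_1)\,\|E(t)-E(t_1)\|\,dt\to0\quad\text{as }\epsilon\to0.
\end{equation}
The same holds for Gaussian kernels, and hence for any kernels they dominate \cite[Ch.~III]{Stein}.

\begin{lemma}\label{pulse}
Let $A,E_1,\dots,E_\nu$ be integrable on $I=[t_0,t_0+1]$. Let $t_1,\dots,t_\nu$ be distinct interior points, with $t_k$ a Lebesgue point of $E_k$, and let $\|R_\epsilon\|_{L^1}\to0$. As $\epsilon\to0$, the transition matrix over $I$ of
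$$\dot x=\Big(A+\sum_k\pi_\epsilon(t-t_k)E_k(t)+R_\epsilon\Big)x$$
tends to that of $\dot x=Ax$ with jumps $x(t_k^+)=e^{E_k(t_k)}x(t_k^-)$.
\end{lemma}
\begin{proof}
The coefficients are bounded in $L^1$. By Gronwall's lemma, terms tending to $0$ in $L^1$ do not affect the limit. By \eqref{leb} we may therefore take $E_k$ constant and $R_\epsilon=0$. For small $\delta$, the transition matrix over $[t_k-\delta,t_k+\delta]$ is $e^{E_k}+O(\int_{|t-t_k|<\delta}\|A\|)+o(1)$. Outside these intervals the kernels tend to $0$ uniformly. Let $\epsilon\to0$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{imp}
Let $\Omega$ be a subset of full measure of $(t_0,t_0+1)$.
\begin{enumerate}
\item There are $\nu\le n$ distinct instants $t_k\in\Omega$ and vectors $u_k$ such that the span of $b_k=\Phi(t_0,t_k)B(t_k)u_k$, $k\le\nu$, contains the range of $\Phi(t_0,t)B(t)$ for a.e. $t\in\Omega$.
\item If $(A,B)$ is stabilizable, there are rows $f_k$ such that $\dot x=Ax$ with jumps $e^{-B(t_k)u_kf_k}$ at $t_k$, repeated in every period, is stable.
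\end{enumerate}
\end{lemma}
\begin{proof}
As long as the inclusion in 1) fails on a set of positive measure, a new instant can be chosen that enlarges the span. This proves 1).

For 2), order the instants and use the variable $\Phi(t_0,t)x$ within a period. Consider the discrete-time periodic system that applies $x\mapsto x+b_kv_k$ for $k=1,\dots,\nu$, with scalar controls $v_k$, and then $x\mapsto\Psi x$. By 1), no left eigenvector of $\Psi$ with $|\lambda|\ge1$ annihilates all the $b_k$. By the Hautus test this system is stabilizable, and there is nothing more to prove if $\nu=0$.

The sum of $|x|^2+v_k^2$ over all future impulses thus has a finite minimum, which is a periodic positive definite quadratic form. Let $P_k$ be its matrix just after the $k$th impulse. Dynamic programming gives the optimal feedback
$$v_k=-g_kx,\qquad g_k=\frac{b_k'P_k}{1+b_k'P_kb_k}.$$
It is stabilizing because the cost is finite. Since $g_kb_k<1$, we have $Id-b_kg_k=e^{-c_kb_kg_k}$ with $c_k=-\log(1-g_kb_k)/(g_kb_k)$, or $c_k=1$ if $g_kb_k=0$. Take $f_k=c_kg_k\Phi(t_0,t_k)$.
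\end{proof}

\subsection{High-gain limit}
\begin{lemma}\label{high}
Let $a_{ij}$ and $G$ be integrable on $I=[t_0,t_0+1]$, with $G+G'>0$ a.e. As $\kappa\to+\infty$, the transition matrix over $I$ of
$$\dot\xi=a_{11}\xi+a_{12}s,\qquad \dot s=a_{21}\xi+(a_{22}-\kappa G)s$$
tends to $diag(\Phi_1,0)$, where $\Phi_1$ is the transition matrix of $a_{11}$ over $I$.
\end{lemma}
\begin{proof}
Let $U_\kappa(t,t')$ be the transition matrix of $diag(0,-\kappa G)$. For $t>t'$ it has norm at most $1$ and tends to $diag(Id,0)$. Expand the full transition matrix by iterated variation of constants around $U_\kappa$. The $k$th term has norm at most $\|a\|_{L^1}^k/k!$, where $a=(a_{ij})$. By dominated convergence it tends to $diag(\Phi_{1,k},0)$, where $\Phi_{1,k}$ is the $k$th term of the Peano--Baker series of $a_{11}$.
\end{proof}

\section{Motivations and problem formulation}
For bounded data, the harmonic model of \eqref{sys} is $\dot X=(\mathcal A-\mathcal N)X+\mathcal BU$. In \cite{VRD}, a stabilizing gain $\mathcal K=\mathcal Y\mathcal S^{-1}$ is sought from the TBLMI
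\begin{equation}\label{tblmi}
\mathcal S>0,\quad(\mathcal A-\mathcal N)\mathcal S+\mathcal S(\mathcal A-\mathcal N)^*-\mathcal B\mathcal Y-\mathcal Y^*\mathcal B^*<0.
\end{equation}
Its time-domain form is
\begin{equation}\label{dlmi}
S>0,\qquad \dot S-AS-SA'+BY+Y'B'>0.
\end{equation}
The unknowns are restricted to finitely many harmonics, and a banded gain is applied to the plant. This raises three problems.

{\bf P1:} How many harmonics does $K$ need for $u=-K(t)x$ to stabilize \eqref{sys}, or to assign its multipliers?

{\bf P2:} How many harmonics does a dynamic controller
\begin{equation}\label{ctrl}
\dot x_c=A_c(t)x_c+B_c(t)y,\qquad u=C_c(t)x_c+D_c(t)y
\end{equation}
need, if its order must be bounded in terms of $n$?

{\bf P3:} Is there an order, known in advance, at which \eqref{tblmi} has an exact banded solution?

\begin{remark}\label{rate}
Adding $\alpha Id$ to $A$ and to $A_c$ multiplies all multipliers by $e^\alpha$. It changes neither controllability nor the number of harmonics. Theorems \ref{stab}, \ref{dyn} and \ref{exact} below therefore hold, with the same bounds, for every decay rate $\alpha$ such that the shifted system satisfies their hypotheses.
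\end{remark}

\section{Main results}
We first derive a normal form in which a banded gain acts as a train of pulses. We then solve {\bf P1} and {\bf P2} and show that the bounds have the right order. Problem {\bf P3} is treated last.

\subsection{A normal form}
\begin{assumption}\label{range}
There is a periodic AC orthogonal projector $\Pi(t)$ whose range is that of $B(t)$ for a.e. $t$. Its rank is denoted by $r$.
\end{assumption}

This assumption holds whenever $B$ is banded, because the eigenprojectors of the analytic symmetric matrix $BB'$ are analytic \cite[Ch.~II, \S6]{Kato}.

Choose an orthogonal matrix $O(0)$ with $O(0)'\Pi(0)O(0)=diag(0,Id_r)$ and solve $\dot O=(\dot\Pi\Pi-\Pi\dot\Pi)O$. Then $O$ is orthogonal and $O'\Pi O$ is constant \cite[Ch.~II, \S4]{Kato}. Hence $O(t+1)=O(t)J$, where $J=diag(J_1,J_2)$ is orthogonal and $\det J=1$. In the coordinates $x=O(\xi,z)$, with $\xi\in\mathbb R^{n-r}$,
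$$\dot\xi=A_{11}\xi+A_{12}z,\qquad\dot z=A_{21}\xi+A_{22}z+B_2u.$$
The $A_{ij}$ are locally integrable and $B_2$ has full row rank a.e.

We call $(A_{11},A_{12})$, with the matrix $J_1$, the \emph{reduced pair}. If $w$ exhibits an uncontrollable multiplier of this pair, then $(w,0)$ exhibits the same uncontrollable multiplier of $(A,B)$. So the reduced pair inherits stabilizability and controllability.

\begin{proposition}\label{nf}
Under Assumption \ref{range}, let $t_1,\dots,t_\nu$ be distinct interior points of $I=[t_0,t_0+1]$ that are Lebesgue points of $A_{12}$ and at which $O$ is differentiable. Let $F_1,\dots,F_\nu\in\mathbb R^{r\times(n-r)}$. For every small $\epsilon$ there are a symmetric $M$ with $\nu$ harmonics, a continuous periodic function $g>0$, and AC coordinates $x=V(t)(\xi,s)$ with $V(t+1)=V(t)J$, in which
\begin{equation}\label{normal}
\begin{aligned}
\dot\xi&=a_{11}\xi+a_{12}s,\\
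\dot s&=a_{21}\xi+a_{22}s+\tilde Bu,
\end{aligned}
\qquad B'Mx=g\tilde B's.
\end{equation}
The $a_{ij}$ are locally integrable, $a_{12}=A_{12}\Gamma^{-1/2}$ and $\tilde B=\Gamma^{1/2}B_2$, where $\Gamma>0$ is continuous. As $\epsilon\to0$, the transition matrix of $a_{11}$ over $I$ tends to that of $A_{11}$ with jumps $e^{-A_{12}(t_k)F_k}$ at $t_k$.
\end{proposition}
\begin{proof}
Let $D_k=\left(\begin{smallmatrix}0&F_k'\\F_k&0\end{smallmatrix}\right)$. Choose constant symmetric matrices $M_k^0,M_k^1$ such that
$$M_k(t)=M_k^0+M_k^1\sin\omega(t-t_k)$$
has the same value and derivative at $t_k$ as $OD_kO'$. Then $O'M_kO=D_k+o(|t-t_k|)$. Put
\begin{align*}
g(t)&=\prod_k\big(\cosh\epsilon-\cos\omega(t-t_k)\big),\\
M(t)&=g(t)\Big(Id+\sum_k\pi_\epsilon(t-t_k)M_k(t)\Big).
\end{align*}
The denominators cancel, so $M$ has $\nu$ harmonics.

The function $|t|\pi_\epsilon(t)$ is bounded on $[-\frac12,\frac12]$ uniformly in small $\epsilon$, and $\pi_\epsilon\to0$ uniformly away from the integers. Therefore, uniformly on $I$,
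$$g^{-1}O'MO=Id+\sum_k\pi_\epsilon(t-t_k)D_k+o(1).$$
Write the lower block row of this matrix as $(\Gamma F,\ \Gamma)$. Then $\Gamma=Id+o(1)$ is symmetric and
$$F=(Id+o(1))\sum_k\pi_\epsilon(t-t_k)F_k+o(1).$$
Define $s=\Gamma^{1/2}(z+F\xi)$. Since $M$ is periodic, the resulting change of variables satisfies $V(t+1)=V(t)J$. It gives \eqref{normal} with $a_{11}=A_{11}-A_{12}F$.

By \eqref{leb}, the integrals $\int_I\pi_\epsilon(t-t_k)\|A_{12}\|\,dt$ are bounded. Hence $A_{12}F$ differs from $\sum_k\pi_\epsilon(t-t_k)A_{12}F_k$ by a term tending to $0$ in $L^1$, and Lemma \ref{pulse} applies.
\end{proof}

\subsection{Stabilization by a banded gain}
\begin{theorem}\label{stab}
Let $(A,B)$ be stabilizable and let Assumption \ref{range} hold. There is a symmetric $M$ with $n-r$ harmonics such that
$$u=-\kappa B(t)'M(t)x$$
stabilizes \eqref{sys} for all sufficiently large $\kappa$. In particular, if $B$ has $d$ harmonics and $(A,B)$ is stabilizable, there is a stabilizing gain with $d+n-1$ harmonics.
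\end{theorem}
\begin{proof}
If $r=0$ the system is already stable. Otherwise, apply Lemma \ref{imp} to the reduced pair, with $\Omega$ the set of instants allowed in Proposition \ref{nf}. This gives $\nu\le n-r$ instants and matrices $F_k=u_kf_k$. (If $r=n$, then $\nu=0$ and $\xi$ is absent.)

Fix $\epsilon$ in Proposition \ref{nf} so small that $\dot\xi=a_{11}\xi$ is stable. The feedback adds $-\kappa g\tilde B\tilde B's$ to the second equation of \eqref{normal}, and $g\tilde B\tilde B'>0$ a.e. By Lemma \ref{high}, the closed-loop monodromy tends to $diag(J_1\Phi_1,0)$, whose spectral radius is less than $1$.
\end{proof}

\subsection{Exact pole placement by a banded gain}
In Theorem \ref{stab}, $r$ multipliers tend to $0$. To place all of them, we let the high gain change sign, so that the fast variable regains in one part of the period what it loses in the other. By Liouville's formula, the product of the multipliers is positive for every gain. This turns out to be the only constraint.

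\begin{theorem}\label{place}
Let $B$ have $d$ harmonics and let $(A,B)$ be controllable. Let $\chi$ be a real monic polynomial of degree $n$ whose roots have positive product. There is a real banded gain $K$ such that the monodromy matrix of $A-BK$ has characteristic polynomial $\chi$. It can be chosen with $d+n-1$ harmonics if $m=1$, and with $d+2n-1$ harmonics in general.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to one input.} Take $t_k,u_k$ from Lemma \ref{imp}, part 1). By trigonometric interpolation there is a real vector $v(t)$ with $\lfloor n/2\rfloor$ harmonics such that $v(t_k)=u_k$. A left eigenvector that annihilates $\Phi(t_0,t)B(t)v(t)$ a.e. annihilates all the $b_k$, by continuity. Hence $(A,Bv)$ is controllable. A gain $K_1$ for this pair gives the gain $vK_1$ for $(A,B)$, and the two factors $v$ add at most $n$ harmonics.

We may thus assume $m=1$, so that $r=1$. For $n=1$, the gain $cB'$ with a suitable $c\in\mathbb R$ solves the problem. Assume now $n\ge2$.

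\emph{Step 2: controllability from a single instant.} Choose a Lebesgue point $t_0$ of $A_{12}$ with $v_0=A_{12}(t_0)\neq0$. We add jumps to the reduced system one at a time. Let $\bar\Phi$ and $\bar\Psi$ be the current transition matrix and monodromy at $t_0$. Suppose that the $\bar\Psi$-invariant space $\mathcal V$ generated by $v_0$ has dimension $j<n-1$.

We claim that $b=\bar\Phi(t_0,t)A_{12}(t)\notin\mathcal V$ for $t$ in a subset of positive measure of $(t_0,t_0+1)$. Otherwise, take a left eigenvector $\ell$ of $\bar\Psi$ that annihilates $\mathcal V$. The row $\ell\bar\Phi(t_0,t)$ annihilates $A_{12}(t)$ a.e., hence also at the jump instants, which are Lebesgue points. It therefore has no jumps and exhibits an uncontrollable multiplier, a contradiction.

Take a new instant $t$ in this set, among those allowed in Proposition \ref{nf}. Choose a row $f$ that vanishes on $b,v_0,\dots,\bar\Psi^{j-2}v_0$ and equals $1$ on $\bar\Psi^{j-1}v_0$. The jump $e^{-A_{12}(t)f\bar\Phi(t_0,t)}$ changes $\bar\Psi$ into $\bar\Psi(Id-bf)$. The first $j$ vectors of the Krylov sequence of $v_0$ are unchanged, and the next one is $\bar\Psi^jv_0-\bar\Psi b\notin\mathcal V$. After $\nu\le n-2$ jumps, $(\bar\Psi,v_0)$ is a controllable pair of constant matrices.

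Apply Proposition \ref{nf} with these jumps and a small fixed $\epsilon$. From now on, $\Phi$ is the transition matrix of $a_{11}$. The constant pair
\begin{equation}\label{pair}
\big(J_1\Phi(t+1,t),\ a_{12}(t)\big)
\end{equation}
is controllable for $t=t_0$. Since $t_0$ is a Lebesgue point of $a_{12}$, it is controllable for all $t$ in a set of positive measure.

\emph{Step 3: form of the gain.} The function $\beta=B'MB=g\tilde B^2$ is banded and nonnegative, with finitely many zeros per period. For each $t_0$ there is a unique $\tau\in(t_0,t_0+1)$ such that
$$\sigma(t)=\sin\pi(t-t_0)\,\sin\pi(\tau-t)\quad\text{satisfies}\quad\int_0^1\sigma\beta=0.$$
Indeed, this is an orthogonality condition, for the weight $\beta$, in the plane spanned by $\cos\pi t$ and $\sin\pi t$. For the same reason, $t_0\mapsto\tau$ is a diffeomorphism of the circle. We can therefore choose $t_0$ anew so that \eqref{pair} is controllable at $t_0$, and $t_0$ and $\tau$ are both Lebesgue points of all the $a_{ij}$ at which $\beta>0$.

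The function $\theta(t)=\int_{t_0}^t\sigma\beta$ is periodic. It increases strictly from a nondegenerate minimum $0$ at $t_0$ to a nondegenerate maximum $\theta^*$ at $\tau$, and then decreases strictly. Thus $\sqrt\kappa e^{-\kappa\theta}$ and $\sqrt\kappa e^{-\kappa(\theta^*-\theta)}$ are dominated by Gaussian kernels centered at $t_0$ and $\tau$. Their integrals over a period tend to constants $\gamma_0,\gamma_1>0$ as $\kappa\to+\infty$.

For $c\in\mathbb R$ and $k\in\mathbb R^{1\times(n-1)}$, take
$$K(t)=(\kappa\sigma(t)+c)B(t)'M(t)+\tilde B(\tau)^{-1}(k,0)V(\tau)^{-1}.$$
Since $\sigma$ has one harmonic, $K$ has $d+\nu+1\le d+n-1$ harmonics. The closed loop is
$$\dot\xi=a_{11}\xi+a_{12}s,\qquad\dot s=p_1\xi+(p_2-\kappa\dot\theta)s,$$
with $p_1=a_{21}-\varphi$ and $p_2=a_{22}-\psi-c\beta$. Here $\varphi,\psi$ are continuous in $t$ and linear in $k$, and $\varphi(\tau)=k$. All limits below are taken as $\kappa\to+\infty$ and are locally uniform in $(k,c)$.

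\emph{Step 4: slow manifolds.} Consider the Riccati equation
$$\dot h=-\kappa\dot\theta h+R,\qquad R=p_1+p_2h-ha_{11}-ha_{12}h,$$
for a row $h$. Solve it forward on $[t_0,\tau]$ from $h(t_0)=0$, and backward on $[\tau,t_0+1]$ from $h(t_0+1)=0$.

As long as $|h|\le1$, $|R|$ is bounded by a fixed integrable function $\varrho$ having $\tau$ as a Lebesgue point. On the first interval this gives
$$|h(t)|\le\int_{t_0}^te^{-\kappa(\theta(t)-\theta(t'))}\varrho(t')\,dt',$$
which tends to $0$ uniformly in $t$ because $\theta$ is strictly increasing. The second interval is treated in the same way. So both solutions exist for large $\kappa$, depend continuously on $(k,c)$, and tend to $0$ uniformly.

Integrating $\frac{d}{dt}(e^{\kappa\theta}h)=e^{\kappa\theta}R$, we find the mismatch
$$\Delta=h(\tau^-)-h(\tau^+)=\int_{t_0}^{t_0+1}e^{-\kappa(\theta^*-\theta)}R\,dt.$$
Since $|R-p_1|\le O(\|h\|_{L^\infty})\varrho$ for a suitable choice of $\varrho$, and $\tau$ is a Lebesgue point,
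\begin{equation}\label{mis}
\sqrt\kappa\,\Delta\to\gamma_1\,(a_{21}(\tau)-k).
\end{equation}

\emph{Step 5: the monodromy.} Extend $h$ by $h(t+1)=J_2^{-1}h(t)J_1$ and put $\hat s=\kappa^{-1/2}e^{\kappa\theta}(s-h\xi)$. On $(\tau-1,\tau)$,
\begin{align*}
\dot\xi&=(a_{11}+a_{12}h)\xi+\sqrt\kappa e^{-\kappa\theta}a_{12}\hat s,\\
\dot{\hat s}&=(p_2-ha_{12})\hat s.
\end{align*}
At $\tau$, the variable $\hat s$ jumps by $f\xi$, where the row $f$ is defined by
\begin{equation}\label{jump}
\sqrt\kappa\,\Delta-\kappa e^{-\kappa\theta^*}f=0.
\end{equation}
Let $T_\kappa(k,c)$ be the transition matrix of the above system over $(\tau-1,\tau)$. The closed-loop monodromy is similar to
\begin{equation}\label{mono}
J\begin{pmatrix}Id&0\\f&1\end{pmatrix}T_\kappa(k,c).
\end{equation}
Since $h\to0$ uniformly and $t_0$ is a Lebesgue point of $a_{12}$,
$$T_\kappa\to\begin{pmatrix}\Phi_1&\mu v\\0&\lambda\end{pmatrix},$$
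where $\Phi_1=\Phi(\tau,\tau-1)$, $v=\Phi(\tau,t_0)a_{12}(t_0)$ and
$$\mu=\gamma_0\exp\int_{\tau-1}^{t_0}p_2,\qquad\lambda=\exp\int_{\tau-1}^{\tau}p_2.$$

Now regard $f$ as a free parameter in \eqref{mono}. The limit of \eqref{mono} is similar to
\begin{equation}\label{lim}
\begin{pmatrix}J_1\Phi_1&J_1v\\J_2\,\mu f\Phi_1&J_2(\mu fv+\lambda)\end{pmatrix}.
\end{equation}
The pair $(J_1\Phi_1,J_1v)$ is the image of \eqref{pair} at $t_0$ under the similarity $J_1\Phi(\tau,t_0)$, so it is controllable. By single-input pole placement, the characteristic polynomial of \eqref{lim} is an affine bijective function of its last row. It is therefore an affine bijective function of $(\mu f,\lambda)\in\mathbb R^n$.

The determinant of \eqref{lim} is $\lambda\det\Phi_1$, with $\det\Phi_1>0$. Hence $\chi$ corresponds to a positive value of $\lambda$. For fixed $k$, the map $c\mapsto\lambda$ is a diffeomorphism onto $(0,+\infty)$, because $\int_0^1\beta>0$.

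\emph{Step 6: exact assignment.} Consider the $2n-1$ equations in $(k,c,f)$ formed by \eqref{jump} and by the condition that \eqref{mono} has characteristic polynomial $\chi$. Their left-hand sides are continuous and converge locally uniformly to a smooth map. By \eqref{mis}, the first $n-1$ limit equations give $k=a_{21}(\tau)$. By Step 5, the others then determine $(c,f)$. The Jacobian at this zero is block triangular and invertible. By stability of the Brouwer degree, the equations have a solution for all large $\kappa$. The corresponding gain assigns $\chi$ exactly.
\end{proof}

\subsection{Output feedback with a single harmonic}
A dynamic controller can perform the division in its own states. No regularity of $B$ or $C$ is then needed.

\begin{theorem}\label{dyn}
Let $A\in L^1$ and $B,C\in L^\infty$, with $(A,B)$ stabilizable and $(A,C)$ detectable. Then \eqref{sys} is stabilized by a controller \eqref{ctrl} of order at most $3n$ in which $B_c$ and $C_c$ are constant, $D_c=0$ and
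$$A_c(t)=A_c^0+A_c^1\cos\omega t+A_c^2\sin\omega t.$$
\end{theorem}
\begin{proof}
We first reduce to the case where $A$ has one harmonic, by a real Floquet factorization. Split $\mathbb R^n$ into the spectral subspace of $\Psi=\Phi(1,0)$ for its negative real eigenvalues and the complementary spectral subspace. On the second, $\Psi$ has a real logarithm. On the first, $-\Psi=e^R$ with $R$ real.

The first subspace has even dimension because $\det\Psi>0$. So it carries a real $Q$ with $Q^2=-\pi^2Id$. The matrix $e^{Qt}e^{Rt}$ equals $\Psi$ at $t=1$. It is the fundamental matrix of $Q+e^{Qt}Re^{-Qt}$, which has one harmonic.

Thus $\Psi$ is the monodromy of a real system with one harmonic. The quotient of the two fundamental matrices is a periodic AC change of variables. It keeps $B$ and $C$ bounded and leaves $u$ and $y$ unchanged. So we assume that $A$ has one harmonic.

Apply Lemma \ref{imp} to $(A,B)$, at Lebesgue points $t_k$ of $B$. Let $U$ and $\bar B$ have columns $u_k$ and $\bar b_k=B(t_k)u_k$, and let $F$ have rows $f_k$. Apply the same lemma to the dual pair and transpose. This gives at most $n$ Lebesgue points $\tau_i$ of $C$, distinct from the $t_k$, together with columns $l_i$ and rows $w_i$. With $\bar c_i=w_iC(\tau_i)$, the jumps $e^{-l_i\bar c_i}$ at $\tau_i$ stabilize $\dot x=Ax$. Let $L$ have columns $l_i$, and let $W$ and $\bar C$ have rows $w_i$ and $\bar c_i$. Put
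$$G_1=diag\Big(\frac1{\pi_\epsilon(t-t_k)}\Big),\qquad G_2=diag\Big(\frac1{\pi_\epsilon(t-\tau_i)}\Big).$$
These matrices have one harmonic. The controller is
\begin{align*}
\dot{\hat x}&=A\hat x+\bar B\eta+\kappa L\zeta,\\
\dot\eta&=-\kappa(G_1\eta+F\hat x),\\
\dot\zeta&=-\kappa G_2\zeta+Wy-\bar C\hat x,\qquad u=U\eta.
\end{align*}
It has the required form and order.

Introduce $\tilde x=\hat x+LG_2^{-1}\zeta$ and $s=\eta+G_1^{-1}F\tilde x$. In the variables $(x,\tilde x,s,\zeta)$, the gain $\kappa$ appears only in the equations for $(s,\zeta)$, through the term
$$-\kappa\begin{pmatrix}G_1&-FLG_2^{-1}\\0&G_2\end{pmatrix}\begin{pmatrix}s\\\zeta\end{pmatrix}.$$
After multiplying $s$ by a small constant, this matrix has a positive definite symmetric part. By Lemma \ref{high}, the closed loop is stable for large $\kappa$ if the system obtained by setting $s=\zeta=0$ is stable. That system is
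\begin{align*}
\dot x&=Ax-BUG_1^{-1}F\tilde x,\\
\dot{\tilde x}&=(A-\bar BG_1^{-1}F)\tilde x+LG_2^{-1}(WCx-\bar C\tilde x).
\end{align*}
Lemma \ref{pulse} applies to it as $\epsilon\to0$. In the variables $(\tilde x,x-\tilde x)$, the limiting jumps at $t_k$ and $\tau_i$ are
$$\exp\begin{pmatrix}-\bar b_kf_k&0\\0&0\end{pmatrix}\quad\text{and}\quad\exp\begin{pmatrix}0&l_i\bar c_i\\0&-l_i\bar c_i\end{pmatrix}.$$
The limiting monodromy is block triangular, and its diagonal blocks are stable by construction. It remains to fix $\epsilon$ small and then $\kappa$ large.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{low}
The following statements hold.
\begin{enumerate}
\item For each $n\ge2$ there is a controllable single-input system, with $B$ constant and $y=x$, that has the following property. Every stabilizing controller \eqref{ctrl} of order $n_c\ge0$ whose matrices $B_c,D_c$ have $q$ harmonics satisfies
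$$(2q+1)(n_c+1)\ge n-1.$$
\item For all $n,d\ge1$ there is a controllable single-input system, with $A$ constant and $B$ having $d$ harmonics, that no gain with $d-1$ harmonics stabilizes.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1), take $\dot\xi=\xi+a(t)z$ and $\dot z=u$, with $a(t)=(\cos k\omega t)_{1\le k\le n-1}$. An adjoint solution with $B'w=0$ has the form $(e^{-t}c,0)$ with $a(t)'c\equiv0$. Thus $c=0$ and the system is controllable.

The real Fourier coefficients of $B_c$ and $D_c$ comprise at most $(2q+1)(n_c+1)$ rows. If this number is less than $n-1$, they all annihilate some vector $(c,0)$ with $c\ne0$. Then $\xi=e^tc$, $z=0$, $x_c=0$ is a closed-loop solution.

For 2), take a constant controllable pair $(A,B_0)$ with $tr A>0$, and $B=B_0\cos d\omega t$. If $K$ has $d-1$ harmonics, then $tr(BK)$ has mean zero. The closed-loop monodromy has determinant $e^{tr A}>1$.
\end{proof}

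Let $q^*(n,d)$ be the least number of harmonics that suffices for the gain, over all stabilizable systems with $n$ states whose input matrix has $d$ harmonics. Theorem \ref{low} gives $q^*\ge\max(d,\frac{n-2}2)$. Together with Theorem \ref{stab},
$$\frac{d+n-2}{3}\le q^*(n,d)\le d+n-1.$$
The same lower bound applies to pole placement. Moreover, controllers with one harmonic need order at least $(n-4)/3$ in the worst case, so linear growth of the order in Theorem \ref{dyn} is necessary.

\subsection{Solving the stabilization TBLMI exactly}
\begin{theorem}\label{exact}
Let $A$ and $B$ have $d\ge1$ harmonics and let $(A,B)$ be controllable. Then \eqref{tblmi} has a solution in which $S$ has $(2n+1)d$ harmonics and $Y=\rho B'$ for some $\rho>0$.
\end{theorem}
\begin{proof}
Let $\mathcal R$ be the ring of complex rational functions of $z=e^{\textsf j\omega t}$ with no pole on the unit circle. It is a principal ideal domain, stable under $d/dt$ and under conjugation. Put $\nabla v=Av-\dot v$. Along solutions of $\dot w=-A'w$,
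$$\tfrac d{dt}(v^*w)=-(\nabla v)^*w.$$
Let $\mathcal M_k$ be the $\mathcal R$-module generated by the columns of $B,\nabla B,\dots,\nabla^{k-1}B$. If the columns of a matrix $G$ generate $\mathcal M_k$, those of $G$ and $\nabla G$ generate $\mathcal M_{k+1}$.

\emph{Step 1: ranks.} At every $t$, the columns of all the $\nabla^kB(t)$ span $\mathbb C^n$. Otherwise, by analyticity, some nonzero adjoint solution would satisfy $B'w\equiv0$. Such solutions form a space invariant under a shift by one period, and an eigenvector of the shift would contradict controllability.

By compactness, there is $N$ such that $H=(B,\dots,\nabla^{N-1}B)$ has rank $n$ at every $t$. Then $HH^*$ is invertible over $\mathcal R$, so $\mathcal M_N=\mathcal R^n$. Over the field of fractions, the ranks of the $\mathcal M_k$ increase strictly until they become stationary. Hence $\mathcal M_n$ has rank $n$.

\emph{Step 2: every $\mathcal M_k$ has generators with $nd$ harmonics.} For $k\le n$ this is clear, since $\nabla^iB$ has $(i+1)d$ harmonics. For $k>n$ we use a reduction of the kind familiar from minimal polynomial bases \cite{Forney}.

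The module $\mathcal M_k$ is free of rank $n$; let $H_k$ be a basis matrix. Since $\mathcal M_k\supset\mathcal M_n$, it contains $n$ independent vectors with $nd$ harmonics. Choose such vectors $v_1,\dots,v_n$ so that their determinant has the fewest zeros on the circle, counted with multiplicity. Write $(v_1,\dots,v_n)=H_kE$.

Suppose that $E(z_0)$ is singular for some $|z_0|=1$. Then a nontrivial constant combination $v$ of the $v_i$ lies in $(z-z_0)\mathcal M_k$. The vector $v/(z-z_0)$ lies in $\mathcal M_k$ and still has $nd$ harmonics. Substituting it for a $v_i$ that occurs in $v$ removes one zero of the determinant, a contradiction. So $E$ is invertible over $\mathcal R$, and the $v_i$ generate $\mathcal M_k$.

\emph{Step 3: construction of $S$.} If $N=1$, then $BB'>0$ and we take $S=Id$ and $\rho$ large. Let $N\ge2$. For $k\le N$, let $G_k$ be a generating matrix of $\mathcal M_k$ with $nd$ harmonics, and take $G_1=B$. Following the pattern of \cite{Vil}, set
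$$S=\sum_{k=1}^Na_kG_kG_k^*-\sum_{k=1}^{N-1}b_k\big(G_k(\nabla G_k)^*+(\nabla G_k)G_k^*\big),$$
where $a_k=\delta^{\sqrt{2k-1}}$ and $b_k=\delta^{\sqrt{2k}}$ for all $k\ge1$. This matrix has $(2n+1)d$ harmonics. By strict concavity of the square root, as $\delta\to0$,
\begin{equation}\label{conc}
b_k^2=o(a_ka_{k+1}),\ \ a_k^2=o(b_{k-1}b_k),\ \ b_k^2=o(b_{k-1}b_{k+1}),
\end{equation}
where $k\ge2$ in the last two relations.

For $w\in\mathbb C^n$, put $p_k=|G_k^*w|$ and $q_k=|(\nabla G_k)^*w|$, and let $p_k=p_N$ for $k>N$. Elements of $\mathcal R$ are bounded on the circle. The inclusions between the modules therefore give a constant $C_0$, independent of $t$, $w$ and $\delta$, such that
\begin{gather*}
p_k+q_k\le C_0p_{k+1},\qquad p_{k+1}\le C_0(p_k+q_k),\\
|(\nabla^2G_k)^*w|\le C_0p_{k+2},\qquad|w|\le C_0p_N.
\end{gather*}
The first relation in \eqref{conc} gives $w^*Sw\ge(1-o(1))\sum_ka_kp_k^2$. Hence $S>0$ for small $\delta$.

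Differentiate $w^*Sw$ along $\dot w=-A'w$ and use $q_k^2\ge p_{k+1}^2/(2C_0^2)-p_k^2$. With $\Sigma=\sum_{k=1}^{N-1}b_kp_{k+1}^2$ and another constant $C_1$, we obtain
\begin{multline*}
w^*(\dot S-AS-SA')w\\
\ge C_0^{-2}\Sigma-C_1\sum_{k=1}^N\big(a_kp_kp_{k+1}+b_kp_kp_{k+2}\big).
\end{multline*}
Suppose that $B'w=0$ and $w\neq0$. Then $p_1=0$, so the terms with $k=1$ in the last sum vanish. Also $b_kp_{k+1}^2\le\Sigma$ for every $k\ge1$. By \eqref{conc}, all the remaining terms are $o(\Sigma)$, uniformly in $(t,w)$. For a small fixed $\delta$, the left-hand side is therefore positive.

By compactness of the set of $(t,w)$ with $t\in[0,1]$ and $|w|=1$, we get $\dot S-AS-SA'+2\rho BB'>0$ for all $t$ when $\rho$ is large. As $A$ and $B$ are real, the real part of $S$ satisfies the same inequalities. This proves \eqref{dlmi}, and hence \eqref{tblmi}.
\end{proof}

This theorem yields a finite LMI. Put $q=(2n+2)d$ and $Z(t)=(1,e^{\textsf j\omega t},\dots,e^{\textsf jq\omega t})'\otimes Id_n$. By the matrix Fej\'er--Riesz theorem \cite{Dum}, a Hermitian matrix function with $q$ harmonics is positive definite for all $t$ if and only if it equals $Z^*XZ$ for a constant $X>0$. For $S$ with $(2n+1)d$ harmonics and $Y=\rho B'$, \eqref{tblmi} therefore becomes
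\begin{gather*}
S=Z^*X_1Z,\qquad X_1>0,\\
\dot S-AS-SA'+2\rho BB'=Z^*X_2Z,\qquad X_2>0.
\end{gather*}
These are two LMIs of order $n(q+1)$ with finitely many linear equations. They are feasible under the hypotheses of Theorem \ref{exact}, for any prescribed decay rate (Remark \ref{rate}). Each of their solutions solves the infinite-dimensional TBLMI exactly.

\section{Illustrative examples}
Consider first the example of \cite{VRD,RD22}. It has $n=2$ and $B=(b_{11},0)'$, where $b_{11}=1+2\cos2\omega t+4\sin3\omega t$. The matrix $A=(a_{ij})$ is integrable and is not banded. Its entry $a_{22}$ has mean $1$, and
$$a_{21}(t)=-1+\frac2\pi\sum_{k\ge1}\frac{(-1)^k}k\sin\Big(k\omega t+\frac\pi4\Big).$$
Here $\xi=x_2$ and $z=x_1$. With one pulse at $t=0$, the construction of Theorem \ref{stab} gives a feedback with four harmonics,
$$u=-\kappa\,b_{11}(t)\big((\cosh\epsilon-\cos\omega t)\,x_1+f\sinh\epsilon\;x_2\big).$$
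The slow system is $\dot x_2=(a_{22}-f\pi_\epsilon a_{21})x_2$, and the Fourier coefficients of $\pi_\epsilon$ are $e^{-|k|\epsilon}$. As $\kappa\to+\infty$, the closed-loop multipliers therefore tend to $0$ and to
$$\exp\Big(1+f\Big(1+\frac{\sqrt2}\pi\log(1+e^{-\epsilon})\Big)\Big).$$
Any decay rate is reached by taking $f$ sufficiently negative. For comparison, the gains in \cite{VRD} have $20$ to $40$ harmonics; their purpose is different, since they approximate the LQ optimum.

The next two systems show that the hypotheses of Theorem \ref{exact} cannot be relaxed to those of Theorem \ref{stab}. Let $\gamma>2$ and $\dot x_2=u$, with either
$$\dot x_1=(\gamma\cos\omega t-1)x_1\qquad\text{or}\qquad\dot x_1=\gamma x_1+a(t)x_2,$$
where $a=0$ on $[-\frac16,\frac16]$ and $a=1$ on the rest of the period. The first system is banded and stabilizable, but not controllable. The second is controllable, but not banded.

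In both cases the $(1,1)$ entry of \eqref{dlmi} gives $\dot S_{11}\ge(\gamma-2)S_{11}$ on $[-\frac16,\frac16]$. Hence
$$\max_{[-1/6,\,0]}S_{11}\le e^{-(\gamma-2)/6}\max_{\mathbb R}S_{11}.$$
If $S$ has $q$ harmonics, Tur\'an's inequality \cite{Naz} bounds the ratio $\max_{\mathbb R}S_{11}/\max_{[-1/6,0]}S_{11}$ by $C_2^{\,q}$, for an absolute constant $C_2$. So $q$ must grow at least linearly with $\gamma$. Yet by Theorem \ref{stab}, both systems are stabilized by a gain with one harmonic, for every $\gamma$.

\section{Conclusion}
For LTP systems whose input matrix has $d$ harmonics, stabilization and, under controllability, exact pole placement require a number of harmonics of order $n+d$ in the worst case, whatever the state matrix. One harmonic suffices for dynamic output feedback of any stabilizable and detectable plant in the class \eqref{sys}. For controllable banded data, the stabilization TBLMI is solved exactly by an LMI whose size depends only on $n$ and $d$.

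The constructions use large gains, and the tuning in Theorem \ref{place} is exponentially sensitive in $\kappa$. They give no bound on an LQ or $H_\infty$ cost. The exact value of $q^*(n,d)$, the sharpness of the order $(2n+1)d$, and the trade-off between the number of harmonics and the size of the gain remain open.

\end{document}
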